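# Differential Privacy on Randomized Data against a Malicious Collector

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Privacy on Randomized Data (DPRD), introduced by Guo et al. for two-round subgraph counting, lets a user calibrate noise to a sensitivity bound that fails with probability $\delta$ over a downloaded message. The guarantee presumes that the message is honest. We ask whether the user can be $(\epsilon,\gamma)$-private for **every** message and remain accurate on honest ones. Let $r=\ln(1/\gamma)/\epsilon$, the error under DPRD at confidence $1-\gamma$. For weighted adjacency lists of length $n$, the optimal worst-case error is $r+n\delta^{\Theta(1/r)}$ up to constant factors. With constant $\epsilon$ and inverse-polynomial $\delta$ and $\gamma$, the mean squared error can rise from $O(1)$ to $n^{2-o(1)}$. Even for binary lists, keeping error $O(r)$ requires $\delta=n^{-\Omega(\log n)}$, which is tight. These lower bounds are information-theoretic. In contrast, a polynomially small $\delta$ suffices for statistics of constant degree, which include local subgraph counts. The algorithm TriTR\* can even be made purely private against a malicious collector with no extra noise.

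**Table 1: Error of the second round**, for constant $\epsilon$ and $\gamma=n^{-\Theta(1)}$. Here $C$ is a large enough constant and $c>0$ is any constant.

| Statistic | $\delta$ | Private for | Error | Source |
|---|---|---|---|---|
| Any | any | honest messages, up to $\delta$ | $O(\log n)$ | DPRD [1] |
| Any | $n^{-C\log n}$ | all messages | $O(\log n)$ | [5], Theorem 3 |
| Worst case, weighted | $n^{-c}$ | all messages | $\Omega(n)$ | **Theorem 1** |
| Worst case, binary | $n^{-o(\log n)}$ | all messages | $\omega(\log n)$ | **Corollary 2** |
| Worst case, binary | $n^{-c}$ | all messages | $\Omega(\log^2 n)$ | **Theorem 2** |
| Constant degree | $n^{-C}$ | all messages | $O(\log n)$ | **Theorem 4** |
| Degree two | $n^{-C}$ | all messages, pure | same noise as DPRD | **Theorem 5** |

## 1 Introduction

Many graph algorithms under edge local differential privacy (edge LDP) use two rounds. In the second, a user with adjacency list $a$ downloads a message $\xi$ built from other users' reports, evaluates a statistic $f(a,\xi)$, and adds noise. The sensitivity of $f$ is often much smaller for a typical $\xi$ than for the worst one. Guo et al. [1] formalize this saving as **DPRD** and use it in their triangle counter TriTR\*, where $\xi$ is a noisy adjacency matrix.

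The message, however, is delivered by the collector, whom their threat model allows to be malicious. TriTR\* sums the matrix entries over pairs of neighbors and adds noise whose scale does not depend on those entries. In its Laplace version, a collector that sends widely spaced powers of two can read these pairs off the report. This does not contradict the privacy theorem of [1], which concerns an honest execution. It raises a general question:

*Can every DPRD mechanism be replaced by one that is private for all messages and about as accurate on honest ones?*

A user has many possible defenses. It can inspect $\xi$, run a private test on its own list, or replace $f$ by a less sensitive function. We show that all of them fail in general, and that a defense exists for the statistics used in subgraph counting.

**Our Contributions.**

- **A tight trade-off for weighted lists.** We determine the optimal error up to constant factors and the constant in the exponent (Theorems 1 and 3). To our knowledge, this is the first separation between DPRD and privacy for every message.
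- **The threshold for binary lists.** Even when each coordinate holds one bit, a quasi-polynomially small $\delta$ is necessary (Theorem 2 and Corollary 2).
- **Defenses for subgraph counts.** For polynomials of degree $k$, the requirement $\delta\le n^{-\Theta(r)}$ relaxes to $\delta\le n^{-O(k)}(2k)^{-O(r)}$ (Theorem 4). For degree two we obtain pure privacy with unchanged noise (Theorem 5), which removes $\delta$ from the guarantee of TriTR\*.

## 2 Related Work

**Private Subgraph Counting.** Imola et al. [2] used tail bounds on first-round noise to reduce second-round sensitivity. Guo et al. [1] introduced DPRD after finding that clipping row sums does not give pure privacy. Eden et al. [3] and Chen and Peng [4] study the optimal error of counting protocols. We study the cost of distrusting the message for a given second-round statistic.

**Untrusted Functions.** The closest work concerns an analyst who submits a black-box function with an unverified sensitivity claim, a setting introduced by Jha and Raskhodnikova [6]. The Subset-Extension mechanism of Linder et al. [5] is private for every function. It is accurate when the claim holds on all datasets within $O(r)$ deletions of the input. With a union bound, this already shows that $\delta\le n^{-\Theta(r)}$ suffices.

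Lower bounds of the form $n^{\Omega(r)}$ appear in [5] and in Steinke and Steinke [7]. They count *oracle calls*, so they do not constrain a user who knows the function. Our lower bounds hold with full knowledge and unlimited computation.

**Borrowed Techniques.** We use packing arguments [8], propose-test-release [9], and McShane's Lipschitz extension [10], which entered graph privacy in [11, 12]. Grouping coordinates into blocks follows sample-and-aggregate [13] and [7]. The row and column shares in Section 4.3 are those of Blom's key distribution scheme [14]. Theorem 4 combines random self-reduction [15] with the polynomial method [16]. Canonne et al. [17] extended a particular quadratic statistic from the datasets with small row sums, and Theorem 5 uses the same idea.

## 3 Preliminaries

### 3.1 Notations

A *binary list* lies in $\{0,1\}^n$, and a *weighted list* lies in $[0,1]^n$. As in [1], two lists are *neighbors* if they differ in one coordinate. We write $d$ for Hamming distance. A *path* is a sequence of lists in which consecutive lists are neighbors.

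The honest message $\xi$ has a distribution $P$ that does not depend on the user's list. This covers the matrix entries read in TriTR\*, which other users generate. To avoid measurability issues, the message space is countable, except in Section 5.4, where this is not needed.

Throughout, $0<\delta<1$ and
$$0<\epsilon\le1,\qquad 0<\gamma\le(\epsilon/30)^3,\qquad r:=\ln(1/\gamma)/\epsilon\le n .$$
In particular, $r\ge10$.

### 3.2 Differential Privacy

Two random variables are $(\epsilon,\gamma)$-*close* if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\gamma$ for all events $S$, in both orders. A randomizer is $(\epsilon,\gamma)$-*edge LDP* if its outputs on neighbors are $(\epsilon,\gamma)$-close.

**Definition 1 (DPRD [1]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DPRD if, for all neighbors $a,a'$ and all families of events $(S_\xi)$,
$$\Pr_{\xi\sim P,\mathcal M}[\mathcal M(a,\xi)\in S_\xi]\le e^\epsilon\Pr_{\xi\sim P,\mathcal M}[\mathcal M(a',\xi)\in S_\xi]+\delta .$$

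**Definition 2 (Robust randomizer).** A randomizer $\mathcal R$ is $(\epsilon,\gamma)$-*robust* if $\mathcal R(\cdot,\xi)$ is $(\epsilon,\gamma)$-edge LDP for every $\xi$. We omit the parameters when they are $(\epsilon,\gamma)$.

**Definition 3 (Stable statistic).** Let $\mathcal D$ be a nonempty family of lists that is closed under setting entries to zero. By default it contains all lists. A real statistic $f$ is $\delta$-*stable* on $\mathcal D$ if, for all neighbors $a,a'\in\mathcal D$,
$$\Pr_{\xi\sim P}\big[\,|f(a,\xi)-f(a',\xi)|>1\,\big]\le\delta .$$

If $f$ is $\delta$-stable, then $f+\mathrm{Lap}(1/\epsilon)$ is $(\epsilon,\delta)$-DPRD, as one sees by splitting on the displayed event. After scaling, TriTR\* has this form, with $\mathcal D$ the lists that respect the user's noisy degree bound.

### 3.3 Utility Metrics

Let $\alpha(f)$ be the infimum of all $\alpha$ for which some robust randomizer satisfies
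$$\Pr_{\xi\sim P,\mathcal R}\big[\,|\mathcal R(a,\xi)-f(a,\xi)|>\alpha\,\big]\le\gamma\quad\text{for every }a\in\mathcal D .$$
The randomizer may depend on $f$ and $P$. It may refuse to answer by returning $\bot$, which counts as infinite error.

Let $\alpha_{\rm w}(\delta)$ and $\alpha_{\rm b}(\delta)$ be the suprema of $\alpha(f)$ over all $P$ and all $\delta$-stable $f$, on weighted and binary lists respectively. The benchmark is the DPRD mechanism above, which has error $r$ at the same confidence and mean squared error (MSE) $2/\epsilon^2$.

## 4 Lower Bounds

We first give a general way to build stable statistics, and then apply it to weighted and binary lists. All proofs are in Appendix A.

### 4.1 Walls

**Key Idea.** For each message, we want many pairs of nearby lists with very different values. Every short path joining such a pair must contain a large jump. We confine the jumps to a set $W_\xi$, called a *wall*, that any fixed list is unlikely to lie in.

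**Lemma 1.** *Let $\mathcal C$ be a finite set of lists. For each $\xi$, let $g(\cdot,\xi)$ be a real function on $\mathcal C$, and let $W_\xi$ be a set of lists disjoint from $\mathcal C$. Suppose that:*

- *(W1) every list lies in $W_\xi$ with probability at most $\delta/2$;*
- *(W2) every path from $x\in\mathcal C$ to $y\in\mathcal C$ that avoids $W_\xi$ has length at least $|g(x,\xi)-g(y,\xi)|$.*

*Then $g$ extends to a $\delta$-stable statistic on all lists.*

A robust randomizer obeys group privacy for each fixed $\xi$, including along paths through the wall. This gives the following packing bound.

**Lemma 2.** *Fix $\xi$, a robust $\mathcal R$, and an integer $D\le r/3$. Let $a^1,\dots,a^V$ be lists at pairwise distance at most $D$ whose values $f(a^v,\xi)$ differ pairwise by at least $2\alpha$. Let $\beta_v$ be the probability that $\mathcal R$ errs by at least $\alpha$ on $a^v$.*

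1. *If $V=2$, then $\beta_1+\beta_2\ge e^{-\epsilon D}/2$.*
2. *If $V\ge8e^{\epsilon D}$, then the average of the $\beta_v$ is at least $3/4$.*

*Moreover, $e^{-\epsilon D}\ge900\gamma$.*

### 4.2 Weighted Lists

**Key Idea.** Give every $D$-set $S$ of coordinates a label, and store a copy of that label in each coordinate of $S$. The message selects a random $S$, and the statistic is a large multiple of its label. Changing the label takes only $D$ steps, but on the way about half of its copies disagree with the rest. A fixed list with few corrupted coordinates is in this state for very few sets $S$.

**Theorem 1.** *For weighted lists:*

1. *$\alpha_{\rm w}(\delta)\ge\frac1{24}\big(r+n\delta^{15/r}\big)$.*
2. *For every integer $m\ge1$ with $2m+1\le r/3$, there is a $\delta$-stable statistic with the following property. Every robust randomizer, on some list, errs by at least*
$$\tfrac n{64}\,(\delta/2)^{1/m}\,e^{-\epsilon(2m+1)}$$
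*with probability at least $3/4$.*

### 4.3 Binary Lists

The construction above stores $\binom nD$ independent labels, whereas a binary list has only $n$ bits.

**Key Idea.** We divide the list into counters, and let $\mathcal C$ consist of the counter vectors that satisfy a system of linear checks. The message is a random codeword of a tensor code, viewed as a table. Each of its rows and columns names one counter. Incrementing all of these counters preserves the checks and changes the statistic sharply.

Halfway through this move, the violated checks determine the whole table. A fixed list with few violated checks is therefore halfway through the move for very few tables. A path could use other counters to repair the checks as it goes, but the distance of the code makes such a path long.

**Theorem 2.** *Let $t,m\ge1$ be integers with $n\ge(64t)^{24m}$ and $D:=128tm\le r/3$. There is a $2n^{-m/8}$-stable statistic on binary lists for which every robust randomizer, on some list, errs by at least $tD/2$ with probability at least $e^{-\epsilon D}/16$.*

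*Consequently, if $r\ge384m$ and $n\ge(r/m)^{24m}$, then*
$$\alpha_{\rm b}\big(2n^{-m/8}\big)\ge\frac{r^2}{9216\,m}.$$

## 5 Robust Second Randomizers

### 5.1 Local Extension

Set $s=2\lceil2r\rceil$ and $J=4s+1$, so that $16r\le J\le17r$. Let $Z\in\{0,\dots,s\}$ have $\Pr[Z=j]\propto e^{-\epsilon|j-s/2|/2}$. Let $d'$ be an integer-valued metric on lists that is at most $1$ on neighbors.

> **Algorithm 1: Local Extension**
>
> **Input:** list $a$, message $\xi$, set of lists $\mathcal G_\xi$, slope $\lambda>0$.
>
> 1. Draw $Z$. If $d'(a,\mathcal G_\xi)>Z$, return $\bot$.
> 2. $F(a)\gets\inf\{f(x,\xi)+2\lambda d'(a,x): x\in\mathcal G_\xi,\ d'(a,x)\le3s\}$.
> 3. Return $F(a)+\mathrm{Lap}(4\lambda/\epsilon)$.

The next lemma is a variant of the Subset-Extension guarantee [5], in the form we need.

**Lemma 3.** *Suppose that, for every $\xi$, we have $|f(x,\xi)-f(y,\xi)|\le\lambda d'(x,y)$ whenever $x,y\in\mathcal G_\xi$ and $d'(x,y)\le J$. Then Algorithm 1 is robust. If also $\Pr[a\notin\mathcal G_\xi]\le\gamma/2$ for every $a\in\mathcal D$, then $\alpha(f)\le8\lambda r$.*

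### 5.2 Arbitrary Statistics

Applying Algorithm 1 to blocks of coordinates matches Theorem 1.

**Theorem 3.** *If $\delta\le(\gamma/2n)^2$, then every statistic that is $\delta$-stable on a family $\mathcal D$ of binary or weighted lists satisfies*
$$\alpha(f)\le16r+6n\delta^{1/(34r)} .$$

On binary lists, the same quasi-polynomial threshold covers every DPRD mechanism. This is a direct use of propose-test-release.

**Proposition 1.** *For every $(\epsilon,\delta)$-DPRD mechanism $\mathcal M$ on binary lists, there is a $(3\epsilon/2,2\gamma)$-robust $\mathcal R$ with the following property. For each $a$, the outputs $\mathcal R(a,\xi)$ and $\mathcal M(a,\xi)$ have the same law, except with probability $2(n+1)^{s+1}\delta/\gamma$ over $\xi$.*

### 5.3 Statistics of Low Degree

A user's local count of a pattern is a polynomial in its list. Its degree is the number of pattern edges at the reporting vertex.

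**Key Idea.** The union bound behind Theorem 3 treats the $n^{\Theta(r)}$ nearby lists separately. After random deletions at a constant rate, their distributions are all dominated by one distribution, up to a factor $n2^{O(r)}$. A single event therefore controls all of them. Low degree then lets us extrapolate back to deletion rate zero.

**Theorem 4.** *Let $f(\cdot,\xi)$ be a polynomial of degree at most $k$ on binary lists, where $k\ge1$, and let $f$ be $\delta$-stable on $\mathcal D$. Then $\alpha(f)\le16r$ whenever*
$$\delta\le\tfrac12\,\gamma\,(2n)^{-(k+1)}(8k^2)^{-17r}.$$

### 5.4 Revision to TriTR\*

Write $\partial_pf(x)$ for the value of $f(\cdot,\xi)$ at $x$ with $x_p$ set to $1$, minus its value with $x_p$ set to $0$.

> **Algorithm 2: Quadratic Extension**
>
> **Input:** binary list $a$, message $\xi$, bound $\Delta>0$.
>
> 1. $\mathcal G_\xi\gets\{x:|\partial_pf(x)|\le\Delta\text{ for all }p\}$.
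> 2. $F(a)\gets\min_{x\in\mathcal G_\xi}\{f(x,\xi)+\Delta\,d(a,x)\}$, or $0$ if $\mathcal G_\xi$ is empty.
> 3. Return $F(a)+\mathrm{Lap}(\Delta/\epsilon)$.

**Theorem 5.** *Algorithm 2 is $(\epsilon,0)$-robust, for any $\epsilon>0$. If $f(\cdot,\xi)$ has degree at most two and $a\in\mathcal G_\xi$, it returns $f(a,\xi)+\mathrm{Lap}(\Delta/\epsilon)$.*

In TriTR\*, user $u$ spends $\epsilon_0$ on a noisy degree $\tilde d_u\ge1$ and removes edges if its degree exceeds $\tilde d_u$. It spends $\epsilon_1$ on its part of the noisy matrix $\hat A$. It then reports
$$\sum_{i\ne j}a_ia_j\hat a_{ij}+\mathrm{Lap}(2\kappa_u/\epsilon_2).$$
The threshold $\kappa_u$ is chosen in [1] by Bernstein's inequality. A fixed sum of at most $\tilde d_u$ entries in one column of an honest $\hat A$ exceeds $\kappa_u$ in absolute value with probability at most $\delta/\tilde d_u$.

**Corollary 1.** *Run TriTR\* without edge removal, using Algorithm 2 with $\Delta=2\kappa_u$ and budget $\epsilon_2$ in the second round. Each user is then $(\epsilon_0+\epsilon_1+\epsilon_2,0)$-edge LDP, whatever matrix the collector sends.*

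*With an honest collector, the two protocols can be coupled so that all reports agree, except with probability at most $n^2\delta+\Pr[\text{TriTR}^*\text{ removes an edge}]$.*

The obstruction to pure privacy reported in [1, Section 5.5] is thus specific to clipping. The parameter $\delta$ now affects only utility.

### 5.5 Utility Discussion

**Corollary 2.** *Let $\epsilon$ be constant and $\gamma=n^{-\Theta(1)}$, so that $r=\Theta(\log n)$. For both binary and weighted lists, the worst-case robust error is $O(r)$ if $\delta\le n^{-34r}$, and it is $\omega(r)$ if $\delta=n^{-o(r)}$.*

**MSE.** Take constant $\epsilon$, inverse-polynomial $\delta$ and $\gamma$, and $m=\lceil\sqrt{\ln n}\rceil$ in Theorem 1(2). Every robust randomizer on weighted lists then has worst-case MSE at least $n^2e^{-O(\sqrt{\ln n})}$. Under DPRD the MSE is $2/\epsilon^2$.

**Small Budgets.** Fix $m$, and suppose that $\epsilon\le1/(128m)$ and $n\ge\epsilon^{-24m}$. Theorem 2 with $t=\lfloor1/(128m\epsilon)\rfloor$ gives error $\Omega(1/\epsilon^2)$ with constant probability on binary lists. Under DPRD the error is $O(1/\epsilon)$.

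**Limitations.** The hard statistics are built for the proofs, and the weighted one uses weights of very high precision. The constants are not optimized. The defenses are not efficient in general. In Corollary 1, a user can check in polynomial time that $a\in\mathcal G_\xi$ and then run the original randomizer, but after a failed check, computing $F$ may take exponential time.

## 6 Conclusion

DPRD is strictly more permissive than privacy for every message. For standard privacy parameters, removing the trust in the message at a constant loss in error requires $\delta=n^{-\Theta(\log n)}$ in the worst case. Local subgraph counts need only a polynomially small $\delta$, and quadratic statistics need no additional noise. For binary lists with inverse-polynomial $\delta$, we prove only that the worst-case error is $\Omega(\log^2n)$. Whether it can be polynomial in $n$, as it is for weighted lists, remains open.

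## References

[1] J. Guo, Y. Zhou, G. Luo, C. Li, Y. Hu. Locally private subgraph counting via noisy adjacency matrix and differential privacy on randomized data. arXiv:2507.06508.

[2] J. Imola, T. Murakami, K. Chaudhuri. Communication-efficient triangle counting under local differential privacy. USENIX Security, 2022.

[3] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263.

[4] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[5] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[6] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM J. Comput., 2013.

[7] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.

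[8] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[9] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[10] E. J. McShane. Extension of range of functions. Bull. AMS, 1934.

[11] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

[12] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.

[13] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[14] R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.

[15] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.

[16] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

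[17] C. L. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. arXiv:1905.11947.

## A Proofs of Statements

We omit the argument $\xi$ when it is fixed.

### A.1 Proof of Lemma 1

Let $d_\xi(x,z)$ be the length of a shortest path from $x$ to $z$ that contains no list of $W_\xi$, or $\infty$ if there is none. Define
$$f(z,\xi)=\min_{x\in\mathcal C}\{g(x,\xi)+d_\xi(x,z)\}$$
when this is finite, and $f(z,\xi)=0$ otherwise. By (W2), $f=g$ on $\mathcal C$.

If neighbors $z,z'$ both lie outside $W_\xi$, their minima are both infinite or differ by at most $1$. By (W1), both lie outside $W_\xi$ with probability at least $1-\delta$. ∎

### A.2 Proof of Lemma 2

We have $e^{\epsilon D}\le\gamma^{-1/3}$ and $\gamma^{2/3}\le1/900$, which gives the last claim. Since $1/\epsilon\le\gamma^{-1/3}/30$ and $\ln(1/\gamma)\le(3/e)\gamma^{-1/3}$, we also have $D\le\gamma^{-2/3}/81$. Hence $D\gamma e^{\epsilon D}\le1/81$.

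Let $E_v$ be the open interval of radius $\alpha$ around $f(a^v)$. These intervals are disjoint. Group privacy gives, for all $v,w$,
$$1-\beta_v\le e^{\epsilon D}\Pr[\mathcal R(a^w)\in E_v]+\tfrac1{81}.$$

For part 1, take $v=1$ and $w=2$. The probability on the right is at most $\beta_2$, so $e^{\epsilon D}(\beta_1+\beta_2)\ge80/81$.

For part 2, take $w=1$ and average over $v$. The right side averages to at most $1/8+1/81<1/4$. ∎

### A.3 Proof of Theorem 1

**Construction.** Fix integers $m\ge1$ and $V\ge2$ with $D=2m+1\le r/3$. Put $L=\frac n4(\delta/2)^{1/m}$.

A *labeling* $c$ assigns a value $c_S\in\{0,\dots,V-1\}$ to each $D$-subset $S\subseteq[n]$. The list $x^c$ holds, in coordinate $i$, an injective encoding of $(c_S)_{S\ni i}$ as a number in $[0,1]$. Let $\mathcal C$ be the set of these lists. The message is a uniformly random $D$-set $S$, and
$$g(x^c,S)=Lc_S/(V-1).$$

For every list $z$, fix a nearest list $x(z)\in\mathcal C$, independently of $S$. Let $E(z)$ be the set of coordinates where $z$ and $x(z)$ differ. Define
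$$W_S=\{z:|E(z)|\le L\ \text{ and }\ |E(z)\cap S|\ge m\}.$$
This set is disjoint from $\mathcal C$.

**Condition (W1).** If $|E(z)|\le L$, a union bound over the $m$-subsets of $S$ gives
$$\Pr[z\in W_S]\le\binom{2m+1}m(L/n)^m\le(4L/n)^m=\delta/2 .$$

**Condition (W2).** Since $0\le g\le L$, only paths shorter than $L$ matter. Every list $z$ on such a path has $|E(z)|\le L$. If the path avoids $W_S$, it follows that $|E(z)\cap S|\le m-1$.

For consecutive lists $z,z'$, the lists $x(z)$ and $x(z')$ therefore differ in at most $2(m-1)+1<D$ coordinates of $S$. They agree in some coordinate of $S$, so they have the same label $c_S$. Hence $g$ takes the same value at both ends of the path. Lemma 1 now gives a $\delta$-stable extension of $g$.

**Packing.** For each $S$, divide the labelings into groups of $V$ that differ only at $S$. The lists in a group are at distance $D$, and their values are at least $L/(V-1)$ apart. We apply Lemma 2 to each group and average over $S$ and $c$. Some fixed $x^c$ fails with at least the average probability.

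For part 2, take $V=\lceil8e^{\epsilon D}\rceil$. The error is at least $L/(16e^{\epsilon D})$ with probability at least $3/4$.

For part 1, take $V=2$ and $m=\lfloor(r-3)/6\rfloor\ge r/15$. The error is at least $L/2$ with probability at least $e^{-\epsilon D}/4>\gamma$. Thus $\alpha_{\rm w}(\delta)\ge n\delta^{15/r}/16$.

Finally, apply Lemma 2 to the statistic that counts nonzero entries, using the zero list and a list with $\lfloor r/3\rfloor\ge r/4$ ones. This gives $\alpha_{\rm w}(\delta)\ge r/8$. The two bounds together imply part 1. ∎

### A.4 Proof of Theorem 2

Put $\ell=64tm$, so that $D=2\ell$, and put $M=4D$. For $y\in\mathbb Z_M$, let $\|y\|$ be its cyclic distance from $0$. Choose a power of two $q$ with $n^{1/(4m)}\le q\le2n^{1/(4m)}$. The hypothesis on $n$ gives
$$q\ge(64t)^6,\qquad q^m\le\sqrt n,\qquad16\ell^2\le\sqrt n .$$

**The code.** There are vectors $h_1,\dots,h_\ell\in\mathbb F_q^m$ such that
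$$\text{every nonzero }v\in\mathbb F_q^m\text{ is orthogonal to fewer than }2m\text{ of them.}\tag{1}$$
Indeed, uniformly random vectors violate (1) with probability at most
$$q^m\binom\ell{2m}q^{-2m}\le\big((32et)^2/q\big)^m<1 .$$

**Counters and checks.** A *check* is a triple in $[\ell]\times[\ell]\times\mathbb F_q$. There are $N=2\ell q^m$ *counters*, of two kinds, with $i,j\in[\ell]$ and $v\in\mathbb F_q^m$:

- the row counter $(i,v)$ touches the checks $(i,j,v^\top h_j)$ for all $j$;
- the column counter $(j,v)$ touches the checks $(i,j,h_i^\top v)$ for all $i$.

For $u\in\mathbb Z_M^N$, the *value* of a check is the sum of $u$ over the row counters touching it, minus the sum over the column counters touching it. A check is *violated* if its value is nonzero. Let $U$ be the subgroup of vectors that violate no check.

Give each counter its own block of $M-1$ coordinates. This is possible because $NM=16\ell^2q^m\le n$. A list $z$ determines a vector $u(z)$ by counting the ones in each block. For $u\in U$, with entries represented in $\{0,\dots,M-1\}$, let $x^u$ have ones in exactly the first $u_b$ positions of each block $b$. Set $\mathcal C=\{x^u:u\in U\}$.

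**The message.** The message is a uniformly random matrix $X\in\mathbb F_q^{m\times m}$. The *$X$-checks* are the $\ell^2$ triples $(i,j,h_i^\top Xh_j)$. Let $T_X$ consist of the row counters $(i,X^\top h_i)$ and the column counters $(j,Xh_j)$, so that $|T_X|=D$.

The counters in $T_X$ touch only $X$-checks. Each $X$-check is touched by exactly one row counter and one column counter of $T_X$. Hence the indicator vector $\mathbf 1_{T_X}$ lies in $U$. By (1),
$$\text{a counter outside }T_X\text{ touches fewer than }2m\text{ of the }X\text{-checks.}\tag{2}$$

Define
$$g(x^u,X)=t\,\Big\|\sum_{b\in T_X}u_b\Big\|\in[0,4t\ell].$$
Let $W_X$ consist of the lists $z$ for which $u(z)$ violates at most $4t\ell^2$ checks in total, and at least $\ell^2/8$ of the $X$-checks. This set is disjoint from $\mathcal C$.

**Condition (W1).** Let $Y$ be a nonzero $m\times m$ matrix. By (1), $h_i^\top Y=0$ for fewer than $2m$ indices $i$. For each other $i$, we have $h_i^\top Yh_j=0$ for fewer than $2m$ indices $j$. So $h_i^\top Yh_j$ vanishes for at most $4m\ell<\ell^2/8$ pairs. Any $\ell^2/8$ of the linear forms $X\mapsto h_i^\top Xh_j$ therefore contain a basis of the $m^2$-dimensional dual space.

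Fix a list $z$ that violates at most $4t\ell^2$ checks. If $z\in W_X$, then some $m^2$ of these checks determine $X$. The number of such $X$ is at most
$$\binom{4t\ell^2}{m^2}\le\Big(\frac{4et\ell^2}{m^2}\Big)^{m^2}\le(64t)^{3m^2}\le q^{m^2/2}.$$
Thus $\Pr[z\in W_X]\le q^{-m^2/2}\le n^{-m/8}$.

**Condition (W2).** Consider a path of length $\Lambda$ that joins two lists of $\mathcal C$ and avoids $W_X$. We may assume $\Lambda<4t\ell$. Each step changes at most one counter, by $\pm1$, and so changes at most $\ell$ checks. Every list on the path therefore violates at most $4t\ell^2$ checks. Since it lies outside $W_X$, it violates fewer than $\ell^2/8$ of the $X$-checks.

At any point of the path, let $\rho_i,\sigma_j\in\mathbb Z_M$ be the net changes so far in the row and column counters of $T_X$. The value of the $X$-check at position $(i,j)$ is $\rho_i-\sigma_j+\omega_{ij}$, where $\omega_{ij}$ is the change due to counters outside $T_X$. By (2),
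$$\sum_{i,j}\|\omega_{ij}\|\le2m\Lambda<\ell^2/8.\tag{3}$$
Hence, at every point, $\rho_i\ne\sigma_j$ for fewer than $\ell^2/4$ pairs.

Let $w$ be the number of nonzero values among the $\rho_i$ and $\sigma_j$. If $w\le\ell/2$, then at least $\ell/2$ of the $\rho_i$ and at least $\ell/2$ of the $\sigma_j$ are zero. Pairing nonzero values on one side with zeros on the other shows that $\rho_i\ne\sigma_j$ for at least $w\ell/2$ pairs, and that
$$\sum_{i,j}\|\rho_i-\sigma_j\|\ge\frac\ell2\Big(\sum_i\|\rho_i\|+\sum_j\|\sigma_j\|\Big).\tag{4}$$
In particular, $w$ never equals $\ell/2$. It starts at $0$ and changes by at most one per step, so $w<\ell/2$ throughout. Thus (4) holds at the end of the path.

At the end no check is violated, so $\rho_i-\sigma_j=-\omega_{ij}$. By (3) and (4), the change in $g$ is at most
$$t\Big(\sum_i\|\rho_i\|+\sum_j\|\sigma_j\|\Big)\le\frac{4tm\Lambda}\ell\le\Lambda .$$
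Lemma 1 gives a $2n^{-m/8}$-stable extension $f$ of $g$.

**Packing.** Fix $X$ and let $u$ be uniform in $U$. Then $u'=u+\mathbf 1_{T_X}$ is also uniform in $U$.

The law of $y=\sum_{b\in T_X}u_b\in\mathbb Z_{4D}$ is invariant under adding $D$. So $y\in[0,D)\cup[2D,3D)$ with probability $1/2$, and in that case $|f(x^u)-f(x^{u'})|=tD$.

Each $u_b$ with $b\in T_X$ is uniform in $\mathbb Z_M$. With probability at least $1-D/M=3/4$, none of them equals $M-1$, and in that case $d(x^u,x^{u'})=D$.

Both events hold with probability at least $1/4$. Let $\beta$ be the probability of an error of at least $tD/2$ on $x^u$, averaged over $u$ and $X$. Since $u'$ is uniform too, Lemma 2 gives $2\beta\ge\frac14\cdot\frac12e^{-\epsilon D}$. Some fixed list attains this average, which proves the first claim.

For the second claim, take $t=\lfloor r/(384m)\rfloor\ge r/(768m)$. Then $64t\le r/m$ and $D\le r/3$. Also $e^{-\epsilon D}/16>\gamma$ and $tD/2=64t^2m\ge r^2/(9216m)$. ∎

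### A.5 Lemma 4 and Its Proof

**Lemma 4.** *Let $\eta(a)=d'(a,\mathcal G)$. Suppose that $Q(a)$ and $Q(a')$ are $(\epsilon',\gamma')$-close for all neighbors with $\eta(a),\eta(a')\le s$. Consider the randomizer that returns $Q(a)$ if $\eta(a)\le Z$, and $\bot$ otherwise. It is $(\epsilon'+\epsilon/2,\gamma'+\gamma)$-edge LDP, and it equals $Q$ on $\mathcal G$.*

*Proof.* The claim is trivial if $\mathcal G$ is empty. Otherwise, $\eta$ changes by at most one between neighbors. Consecutive probabilities of $Z$ are within a factor $e^{\epsilon/2}$, and each endpoint has probability at most $e^{-\epsilon s/4}\le\gamma$. So $Z-\eta(a)$ is $(\epsilon/2,\gamma)$-edge LDP.

If $\eta(a),\eta(a')\le s$, the claim follows by composition. Otherwise one of the two lists yields $\bot$ surely. The other has $\eta\ge s$, so it yields $\bot$ with probability at least $1-\gamma$. ∎

### A.6 Proof of Lemma 3

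Let $d'(a,\mathcal G_\xi)\le s$, and let $x_0\in\mathcal G_\xi$ be nearest to $a$. Every $x\in\mathcal G_\xi$ within distance $3s+1$ of $a$ is within distance $J$ of $x_0$, so $f(x)\ge f(x_0)-\lambda J$. In particular, $F(a)$ is finite. If $d'(a,x)=3s+1$, then
$$f(x)+2\lambda(3s+1)\ge f(x_0)+\lambda(2s+1)\ge F(a).$$
Thus enlarging the radius in step 2 to $3s+1$ does not change $F(a)$.

Let $a'$ be a neighbor of $a$ with $d'(a',\mathcal G_\xi)\le s$. Every candidate $x$ for $a'$ lies within $3s+1$ of $a$, so $F(a)\le F(a')+2\lambda$. The same holds with $a$ and $a'$ exchanged. Lemma 4 with $(\epsilon',\gamma')=(\epsilon/2,0)$ shows that Algorithm 1 is robust.

If $a\in\mathcal G_\xi$, the hypothesis gives $F(a)=f(a)$. The noise exceeds $8\lambda r$ in absolute value with probability $\gamma^2\le\gamma/2$. ∎

### A.7 Proof of Theorem 3

Put $K=\delta^{-1/(2J)}\ge\delta^{-1/(34r)}$. If $K<e$, return $f(0,\xi)$. This ignores the list, and its error is at most $n\le en/K$ except with probability $n\delta\le\gamma$.

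Suppose that $K\ge e$. Set $b=\lceil2en/(JK)\rceil$, and divide $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b$. The number of blocks is at most $B=JK/e$, and $B\ge J$. So there are at most $(eB/J)^J=K^J$ sets of at most $J$ blocks.

Let $d'$ count the blocks in which two lists differ. Let $x^{-I}$ be $x$ with the blocks in $I$ set to zero, and define
$$\mathcal G_\xi=\{x\in\mathcal D:|f(x)-f(x^{-I})|\le b|I|\text{ for all }|I|\le J\}.$$
The list $x^{-I}$ is reached from $x$ by at most $\min(n,b|I|)$ deletions within $\mathcal D$. Hence, for each $x\in\mathcal D$,
$$\Pr[x\notin\mathcal G_\xi]\le K^Jn\delta=n\sqrt\delta\le\gamma/2 .$$

If $x,y\in\mathcal G_\xi$ differ exactly in the blocks $I$, where $|I|\le J$, then $x^{-I}=y^{-I}$. So $|f(x)-f(y)|\le2b|I|$. Lemma 3 with $\lambda=2b$, together with $J\ge16r$, gives
$$\alpha(f)\le16br\le16r+2en/K .\qquad∎$$

### A.8 Proof of Proposition 1

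For an ordered pair of neighbors $(a,a')$, put
$$\psi_\xi=\max_S\big(\Pr[\mathcal M(a,\xi)\in S]-e^\epsilon\Pr[\mathcal M(a',\xi)\in S]\big)\ge0 .$$
Using the maximizing events in Definition 1 gives $\mathbb E\psi_\xi\le\delta$. Call the pair *bad* if $\psi_\xi>\gamma$, which happens with probability at most $\delta/\gamma$.

Let $\mathcal G_\xi$ consist of the lists that have no endpoint of a bad pair within distance $s$. A list within distance $s$ of $\mathcal G_\xi$ lies in no bad pair. So Lemma 4 applies with $d'=d$, $Q=\mathcal M(\cdot,\xi)$ and $(\epsilon',\gamma')=(\epsilon,\gamma)$.

At most $2(n+1)^{s+1}$ ordered pairs have an endpoint within distance $s$ of a given list. A union bound over them completes the proof. ∎

### A.9 Proof of Theorem 4

Identify lists with subsets of $[n]$, and take $f$ to be multilinear. Let $\mathcal G_\xi$ consist of the $x\in\mathcal D$ such that
$$|f(z\cup\{p\})-f(z)|\le2\quad\text{whenever }p\in x,\ z\subseteq x\setminus\{p\},\ |x\setminus z|\le J .$$
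For $x,y\in\mathcal G_\xi$ at distance at most $J$, a shortest path through $x\cap y$ gives $|f(x)-f(y)|\le2d(x,y)$. By Lemma 3 with $\lambda=2$, it suffices to show that $\Pr[x\notin\mathcal G_\xi]\le\gamma/2$ for each $x\in\mathcal D$.

**Two events.** Fix $p\in x$, and put $x'=x\setminus\{p\}$ and $n'=|x'|<n$. On subsets of $x'$, the function $g(y)=f(y\cup\{p\})-f(y)$ has degree at most $k-1$. Call $y$ *bad* if $|g(y)|>1$. Each fixed $y$ is bad with probability at most $\delta$. Define
$$\nu(y)=\frac1{(n'+1)\binom{n'}{|y|}},\qquad B=(2n)^{k-1},\qquad\theta_0=\frac1{8k^2},\qquad\tau=\frac{\theta_0^J}{2nB}.$$
Here $\nu$ is a probability distribution on subsets of $x'$. Consider the events:

- (a) no $y$ with $|y|\le k-1$ is bad;
- (b) the bad sets have $\nu$-measure at most $\tau$.

By a union bound, (a) fails with probability at most $n^{k-1}\delta$. The expected $\nu$-measure of the bad sets is at most $\delta$, so (b) fails with probability at most $\delta/\tau$. Both events therefore hold for every $p\in x$, except with probability at most
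$$3n^2B(8k^2)^J\delta\le(2n)^{k+1}(8k^2)^{17r}\delta\le\gamma/2 .$$
Assume that they hold. By (a) and Möbius inversion, each of the at most $n^{k-1}$ coefficients of $g$ has absolute value at most $2^{k-1}$. Thus $|g|\le B$ on all subsets of $x'$.

**Extrapolation.** Let $z\subseteq x'$ with $j=|x'\setminus z|\le J$. Form $Y_\theta$ by deleting each element of $z$ independently with probability $\theta$. Then $\varphi(\theta)=\mathbb E\,g(Y_\theta)$ is a polynomial of degree at most $k-1$, and $\varphi(0)=g(z)$. For $\theta\in[\theta_0,1]$ and $y\subseteq z$,
$$\Pr[Y_\theta=y]=\theta^{-j}(1-\theta)^{|y|}\theta^{n'-|y|}\le\theta_0^{-J}\binom{n'}{|y|}^{-1}\le n\theta_0^{-J}\nu(y).$$
By (b), $|\varphi(\theta)|\le1+Bn\theta_0^{-J}\tau=3/2$ on $[\theta_0,1]$.

Let $\Phi=\max_{[0,1]}|\varphi|$. The Markov brothers' inequality states that a real polynomial of degree at most $k$ satisfies $|\varphi'|\le2k^2\Phi$ on $[0,1]$. Therefore
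$$\Phi\le\tfrac32+2k^2\theta_0\Phi=\tfrac32+\tfrac14\Phi ,$$
so $|g(z)|\le\Phi\le2$. This holds for all $p$ and $z$, and hence $x\in\mathcal G_\xi$. ∎

### A.10 Proof of Theorem 5 and Corollary 1

For every $\xi$, the function $F$ is constant or a minimum of $\Delta$-Lipschitz functions. So Algorithm 2 is $(\epsilon,0)$-robust.

A multilinear polynomial of degree at most two satisfies
$$f(y)-f(x)=\sum_p\frac{\partial_pf(x)+\partial_pf(y)}2\,(y_p-x_p),$$
as one checks on the monomials $1$, $z_i$ and $z_iz_j$. Hence $|f(y)-f(x)|\le\Delta\,d(x,y)$ for all $x,y\in\mathcal G_\xi$, and $F=f$ on $\mathcal G_\xi$. This proves Theorem 5.

In Corollary 1, privacy follows by adaptive composition of three pure randomizers. For the coupling, use the same noise in both protocols, and condition on noisy degrees for which TriTR\* removes no edge. The first rounds then agree. For user $u$,
$$\partial_pf(a)=2\sum_{i\ne p}a_i\hat a_{ip}$$
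is twice a sum of at most $\tilde d_u$ entries of one column. It exceeds $2\kappa_u$ in absolute value with probability at most $\delta$. By a union bound over $u$ and $p$, every user's list lies in its set $\mathcal G_\xi$, except with probability $n^2\delta$. In that case Theorem 5 shows that the second rounds agree. ∎

### A.11 Proof of Corollary 2

If $\delta\le n^{-34r}$, then $\delta\le(\gamma/2n)^2$, because $\gamma\ge e^{-r}$. Theorem 3 gives error at most $16r+6$.

Suppose that $\delta=n^{-o(r)}$. For weighted lists, Theorem 1 gives error at least $n^{1-o(1)}$.

For binary lists, take $m=\lceil8\log_n(2/\delta)\rceil=o(r)$, so that $2n^{-m/8}\le\delta$. Then $24m\ln(r/m)=o(r)=o(\ln n)$, and Theorem 2 applies for large $n$. It gives $\alpha_{\rm b}(\delta)\ge r^2/(9216m)=\omega(r)$. ∎
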